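# Limits of Jitter Design in the Deinterleaving of Renewal Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how much timing-only deinterleaving can gain from the shape of the pulse spacing distributions. The sources are independent stationary renewal processes with known spacing densities, and arrival times are exact. For small jitter, the error probability is bounded below in terms of the means, variances and entropies of the spacings. When the entropies are also far enough below their Gaussian values, the bound is asymptotically attained, including its constant, by explicit densities and maximum likelihood decoding. For two sources with fixed mean spacings and entropies at least $\log\tau$, the smallest possible error is of order $\tau^4$ as $\tau\to0$, whereas Gaussian jitter gives at least order $\tau$. This gain is fragile. If pulses are missed independently with any fixed probability in $(0,1)$, the smallest possible error for two sources becomes $\tau\exp(-\Theta(\sqrt{\log(1/\tau)}))$.

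**Index Terms**—Deinterleaving, renewal process, jittered PRI radar, error probability, entropy, guessing, missed pulses.

## I. INTRODUCTION

Several sources emit pulses at random intervals, and a receiver records the merged arrival times with no indication of their origin. Young, Høst-Madsen and Nosal [1] showed that such pulses can often be sorted by timing alone. How small can the fraction of misassigned pulses be, if the spacing distributions are arbitrary but must keep a given amount of randomness? The question arises in several settings:

- *Radar:* Jitter makes the next pulse hard to predict, yet a cooperating receiver must still separate the emitters.
- *Packet networks:* Spacings that carry information must have high entropy, yet merged flows may have to be told apart.
- *Biological sources:* The spacing law is rarely known, so a useful error bound should depend on only a few of its features.

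The starting point is [1], which developed maximum likelihood (ML) algorithms and proved that Poisson sources cannot be separated. It also gave a genie-aided lower bound for two truncated Gaussian sources, and it examined missed pulses by simulation. [2] separated streams of marked events in clutter. [3] and [4] proved consistency of penalized likelihood methods when each event carries a symbol belonging to one source. Closest to our question is [5], on matching a Poisson pattern to a displaced copy of itself. It computed the low-intensity error from pairwise swaps, and it exhibited two noise laws of equal entropy whose matching entropies have leading coefficients in the ratio 3/4. To our knowledge, the smallest deinterleaving error over all spacing laws of given entropy has not been determined before.

We prove a lower bound for arbitrary densities and any number of sources (Theorem 2). We construct densities that asymptotically attain it when the jitter is small and sufficiently far from Gaussian (Theorem 3). For two sources, we then show that missed pulses reduce the optimal exponent from four to one (Theorem 4).

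Several tools are borrowed. The exchange of two pulses is the error event of [1]. Our entropy estimate is a continuous form of Massey's guessing inequality [7], with the constant $1/e$ found in [8]. Counting detours is the usual error analysis for trellis codes [9]. Identifying users by their pulse differences is the principle of optical orthogonal codes [6], and Section V uses a random version of the sets with distinct sums in [10].

## II. SYSTEM MODEL AND PROBLEM DESCRIPTION

There are $K\ge2$ sources, and we assume the following:

- Source $k$ is a stationary renewal process. Its spacings have density $f_k$ on $(0,\infty)$, mean $\mu_k<\infty$, and differential entropy $h(f_k)>-\infty$.
- The sources are independent. The observer knows the $f_k$ and sees the exact times of all pulses. Section V allows pulses to be missed.

Logarithms are natural. Write $\lambda_k=1/\mu_k$ and $\Lambda=\sum_k\lambda_k$.

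We use the standard Palm description of the mixture [11]. A typical pulse, placed at time 0, belongs to source $k$ with probability $\lambda_k/\Lambda$. That source then has independent spacings on both sides of 0, and the other sources remain stationary. A stationary source $j$ has on average $\lambda_j\,d\delta$ pulses in $d\delta$, with independent spacings around each such pulse (Campbell's formula). The distances from 0 to its previous and next pulses have joint density $\lambda_jf_j(x+x')$.

Let $P_e$ be the minimum probability of mislabeling the typical pulse, given all the arrival times. Every algorithm makes on average at least $\Lambda TP_e$ errors on a record of length $T$.

For compactly supported densities, the *ML rule* is the criterion of [1] with source timeouts. It maximizes the product of the spacing densities over labelings in which each source has a pulse within its largest possible spacing of each end of the record. Put
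$$P_{\rm ML}=\limsup_{T\to\infty}\frac{E[\text{number of ML errors}]}{\Lambda T}\ \ge\ P_e .$$

Given $\mu_k$, $\sigma_k>0$ and $D_k\ge0$, call $f_k$ *admissible* if it has mean $\mu_k$, variance at most $\sigma_k^2$, and
$$h(f_k)\ge\tfrac12\log(2\pi e\sigma_k^2)-D_k. \tag{1}$$
Thus $D_k$ is the permitted entropy deficit relative to a Gaussian. Our goal is to find $P^*$, the infimum of $P_e$ over admissible densities.

## III. THEORETICAL ERROR ANALYSIS

### A. Exchanging Two Pulses

Fix two sources $k$ and $j$. Take a pulse of source $k$ with preceding and following spacings $x_1,x_2$. Take a pulse of source $j$ at signed offset $\delta$ from it, with spacings $x_3,x_4$. Exchanging their labels replaces $(x,\delta)$ by $(x+\delta v,-\delta)$, where $v=(1,-1,-1,1)$. Put
$$F(x)=f_k(x_1)f_k(x_2)f_j(x_3)f_j(x_4).$$
For each unordered pair of sources, choose a function $G=G_{jk}$ such that
$$0\le G(x,\delta)=G(x+\delta v,-\delta)\le\min\{F(x),F(x+\delta v)\}. \tag{2}$$

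Give the pair of pulses the weight $G(x,\delta)/F(x)\le1$. Let $W_j$ be the total weight between the typical pulse and the pulses of another source $j$, and let $W=\sum_jW_j$. Positive weight requires every entry of $x+\delta v$ to be positive. Hence only the last pulse of source $j$ before 0 and the first one after 0 can contribute, and $W_j\le2$.

Now mark one partner of the typical pulse, and weight the resulting configurations as above. Suppose the typical pulse is from $k$ and the partner from $j$. By Campbell's formula, the weighted measure is
$$\frac{\lambda_j\lambda_k}{\Lambda}\,G(x,\delta)\,dx\,d\delta$$
times the law of the remaining spacings and sources. The same formula holds when the typical pulse is from $j$ and the partner from $k$. By (2), exchanging the two labels preserves this measure.

The exchange leaves the observation unchanged and changes the label at 0. A decision rule is therefore wrong on at least one of the two configurations, so
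$$E[W\,1_{\rm error}]\ \ge\ \tfrac12E[W]=\frac1{2\Lambda}\sum_{j\ne k}\lambda_j\lambda_k\iint G_{jk}. \tag{3}$$
The sum is over ordered pairs. For $K=2$, equality on the right of (2) and $W\le2$ give
$$P_e\ge\frac{\Psi}{2(\mu_1+\mu_2)},\qquad \Psi=\iint\min\{F(x),F(x+\delta v)\}\,dx\,d\delta. \tag{4}$$

### B. From Overlap to Entropy

We need a rearrangement identity. Let $Z$ have density $p$ on $\mathbb R$, let $Y$ be uniform on $(0,p(Z))$, and let $R=|\{p>Y\}|$. Then $Y$ has density $y\mapsto|\{p>y\}|$. If $\xi$ is an independent uniform variable on $(0,1)$, it follows that $\xi R$ has density
$$t\mapsto\big|\{y>0:|\{p>y\}|>t\}\big|.$$
This is the decreasing rearrangement of $p$, so
$$h(\xi R)=h(Z). \tag{5}$$

Let $X$ have density $F$, and put
$$U=(X_1+X_2,\ X_1+X_3,\ X_3+X_4).$$
An exchange does not alter $U$. Let $Z$ be any affine function of $X$ with $Z(x+\delta v)=Z(x)+\delta$. The map $X\mapsto(U,Z)$ has unit Jacobian, so $h(Z|U)=h(X)-h(U)$.

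Take $Y$ uniform on $(0,F(X))$ and $R=|\{\delta:F(X+\delta v)>Y\}|$. Then $\Psi=E[R]=2E[\xi R]$. Applying (5) conditionally on $U$ gives $h(\xi R)\ge h(Z|U)$. A positive variable with mean $m$ has entropy at most $1+\log m$ [12], so
$$\Psi\ge\frac2e\,e^{h(X)-h(U)}. \tag{6}$$

Here $h(X)=2h(f_j)+2h(f_k)$, which is the origin of the fourth power. Applying the same entropy bound to each coordinate of $U$ gives $h(U)\le3+\log(4\mu_j\mu_k(\mu_j+\mu_k))$. With (4), this proves the following.

**Proposition 1:** Let $K=2$, and let $d_k=1+\log\mu_k-h(f_k)$ be the divergence of $f_k$ from the exponential law with the same mean. Then
$$P_e\ge\frac{\mu_1\mu_2}{4(\mu_1+\mu_2)^2}\,e^{-2d_1-2d_2}.$$

This complements the Poisson result of [1]: a small error requires a total divergence from Poisson of order $\log(1/P_e)$.

### C. A Bound With the Sharp Constant

For small jitter the losses in this argument can be removed, for any $K$. Define
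$$s_{jk}=\Big(\frac2{\sigma_j^2}+\frac2{\sigma_k^2}\Big)^{-1/2},\qquad r_{jk}=\sqrt{\frac{2\pi}e}\;s_{jk}\,e^{-2D_j-2D_k},$$
$$B=\frac1\Lambda\sum_{j\ne k}\lambda_j\lambda_kr_{jk},\qquad \theta=\frac{\sigma_{\max}}{\mu_{\min}},\qquad Q=K\max_ke^{-D_k}. \tag{7}$$

**Theorem 2:** There is an absolute constant $C$ such that, for all $K\ge2$ and all parameters,
$$P^*\ge\big(1-C\sqrt\theta\,(1+Q)\big)B.$$

The proof is in Appendix A. No smoothness of the densities is assumed.

## IV. DENSITIES THAT ATTAIN THE BOUND

### A. Construction

We place narrow teeth under a Gaussian envelope, so that an exchange is possible only if all four new spacings land on teeth. Evenly spaced teeth would let one offset $\delta$ satisfy several of these conditions at once. We therefore put the teeth at times proportional to the square roots of the integers.

Let $\varphi_2$ be the standard normal density, and let $\varphi_8(y)$ be the density proportional to $e^{-y^8}$. A superscript $a$ denotes truncation to $[-a,a]$ followed by renormalization. Define an envelope and a 1-periodic comb by
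$$g_k(t)=\frac1{\sigma_k}\varphi_2^a\Big(\frac{t-\mu_k}{\sigma_k}\Big),\qquad w_k(\psi)=\sum_{n\in\mathbb Z}\frac1{\beta_k}\varphi_8^a\Big(\frac{\psi-n}{\beta_k}\Big).$$
Let $\alpha_1,\dots,\alpha_K>0$ be linearly independent over the rationals, for example square roots of distinct primes. For large $\omega$, set
$$f_k(t)=\big(c_k+c_k'(t-\mu_k)\big)\,g_k(t)\,w_k(\omega\alpha_kt^2). \tag{8}$$
The constants $c_k,c_k'$ make the mass 1 and the mean $\mu_k$. The tooth width $\beta_k$ is chosen to satisfy (1).

The exponent 8 is suggested by the equality case of (6), which requires $\xi R$ to be exponential. In the log-likelihood of an exchange, the envelope contributes a gamma variable of shape $1/2$, and each tooth contributes one of shape $1/8$. Since $1/2+4/8=1$, their sum is exponential.

**Theorem 3:**

(a) For every $\varepsilon>0$ there is $\theta_0>0$, independent of $K$, with the following property. If $\theta\le\theta_0$ and $Q\le\theta_0\,\sigma_{\min}/\mu_{\max}$, there are admissible densities of the form (8) with
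$$P_{\rm ML}\le(1+\varepsilon)B.$$

(b) Let $K=2$. Fix $D_1,D_2>0$, and fix $\mu_1,\mu_2$ with neither an integer multiple of the other. For all sufficiently small $\sigma_1,\sigma_2$ there are admissible densities with $P_{\rm ML}\le1.05\,B$.

The proof is in Appendix B. Together, Theorems 2 and 3(a) show that
$$P^*/B\to1\quad\text{as}\quad\theta\to0\ \text{ and }\ Q\,\mu_{\max}/\sigma_{\min}\to0,$$
uniformly in $K$. The mean spacings may even be equal.

### B. Performance Comparison

Suppose all sources share $\sigma$ and $D$. Let $\sigma_0=\sigma e^{-D}$ be the standard deviation of a Gaussian with the entropy required in (1). Then
$$r_{jk}=\sqrt{\frac{\pi}{2e}}\;\sigma_0\Big(\frac{\sigma_0}{\sigma}\Big)^3 .$$
The nearly Gaussian sources of [1] correspond to $\sigma\approx\sigma_0$, where the bound is linear in the jitter. Spreading the same entropy over a range ten times wider lowers the bound by a factor of 1000. Under its hypotheses, Theorem 3 shows that this gain is achievable.

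The price is timing resolution. Let $K=2$, and suppose each $f_k$, as a function on $\mathbb R$, has total variation at most $1/\Delta$. Then $\|f_k(\cdot+\delta)-f_k\|_1\le|\delta|/\Delta$. The integral over $x$ in (4) is thus at least $1-2|\delta|/\Delta$, which gives
$$P_e\ge\frac{\Delta}{4(\mu_1+\mu_2)}. \tag{9}$$
Fine structure is therefore necessary in any design with very small error.

## V. MISSED PULSES

Now let each pulse be missed independently with probability $\zeta\in[0,1)$. The detected pulses of source $k$ form a renewal process with spacing density
$$\tilde f_k=\sum_{m\ge1}(1-\zeta)\zeta^{m-1}f_k^{*m}, \tag{10}$$
and $P_e$ refers to these processes.

Take $K=2$, fix $\mu_1,\mu_2$, and drop the variance constraint. Let $P^*_\zeta(\tau)$ be the infimum of $P_e$ over densities $f_1,f_2$ with these means and with $h(f_k)\ge\log\tau$. This is the entropy of a jitter that is uniform over an interval of length $\tau$. By (9), uniform or truncated Gaussian jitter with this entropy has error at least of order $\tau$, even when $\zeta=0$.

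**Theorem 4:** As $\tau\to0$,
$$P_0^*(\tau)=\Theta(\tau^4).$$
For each $\zeta\in(0,1)$ there are constants $c,C>0$, depending on $\zeta,\mu_1,\mu_2$, such that for all sufficiently small $\tau$,
$$\tau\,e^{-C\sqrt{\log(1/\tau)}}\ \le\ P^*_\zeta(\tau)\ \le\ \tau\,e^{-c\sqrt{\log(1/\tau)}}.$$

The proof is in Appendix C. A missed pulse leaves a vacancy, so another pulse can change its label without any exchange. The lower bound shows that no design can suppress this event by more than a subpolynomial factor. The upper bound shows that such a factor can indeed be gained.

## VI. CONCLUSION

For two sources with fixed means and no missed pulses, shaping the jitter improves the error from the first power of $\tau$ to the fourth, and no further. For small jitter and sufficiently large entropy deficits, we have also found the optimal constant for any number of sources. The ML criterion of [1] attains it, so the improvement comes entirely from the spacing laws. For two sources, any fixed positive miss probability returns the exponent to one.

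Our results assume known densities and exact arrival times. We have not bounded the value of $\omega$ needed in (8), and the constants $c$ and $C$ in Theorem 4 are not matched.

## APPENDIX A: PROOF OF THEOREM 2

By enlarging $C$ we may assume $\theta\le1/16$. Fix admissible densities and a pair $j\ne k$, and write $s=s_{jk}$ and $r=r_{jk}$. We construct a $G$ that keeps almost all of (6) and rarely counts a pulse twice.

*1) Conditional entropy.* Let $\Sigma=\mathrm{diag}(\sigma_k^2,\sigma_k^2,\sigma_j^2,\sigma_j^2)$, so that $v^{\mathsf T}\Sigma^{-1}v=s^{-2}$. Take
$$Z=s^2v^{\mathsf T}\Sigma^{-1}(X-EX).$$
Then $Z(x+\delta v)=Z(x)+\delta$ and $EZ^2\le s^2$.

If $X$ were Gaussian with covariance $\Sigma$, then $U$ and $Z$ would be uncorrelated, hence independent. Since $\mathrm{Cov}(X)\preceq\Sigma$, the Gaussian maximum entropy bound gives
$$h(U)\le\tfrac12\log\det(2\pi e\Sigma)-\tfrac12\log(2\pi es^2).$$
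By (1),
$$h(Z|U)\ge\tfrac12\log(2\pi es^2)-2D_j-2D_k=1+\log r. \tag{11}$$

*2) Localization.* Put $A=s/\sqrt\theta$. Since $s\le\sigma_{\max}/2$, we have $2A\le\mu_{\min}/2$. Define $J=(J_1,J_2)$, where $J_1$ is the integer nearest to $Z/A$ and $J_2=1\{\min_iX_i\le2A\}$.

We have $|J_1|\le4Z^2/A^2$, so $E|J_1|\le4\theta$. Gibbs' inequality with weights $\theta^{|n|}$ then gives $H(J_1)=O(\theta\log(1/\theta))$. Chebyshev's inequality gives $P(J_2=1)\le16\theta^2$. Hence
$$\gamma:=H(J)+P(J_2=1)\log2=O(\sqrt\theta),$$
with an absolute constant. Set
$$r'=re^{-\gamma},\qquad \ell=4r'\log(A/r').$$
Note that $r'/A\le2\sqrt\theta<1$.

*3) Choice of weights.* For $0<y<F(x)$, define
$$S(x,y)=\{\delta:\ J(x+\delta v)=J(x),\ F(x+\delta v)>y\},$$
$$R(x,y)=2^{-J_2(x)}|S(x,y)|\le A,$$
$$G(x,\delta)=2^{-J_2(x)}\int_0^{F(x)}1\{\delta\in S(x,y)\}\min\Big\{1,\frac{\ell}{R(x,y)}\Big\}dy .$$
If $\delta\in S(x,y)$, then $S(x+\delta v,y)=S(x,y)-\delta$, and this set contains $-\delta$. Thus $G$ satisfies (2). Moreover,
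$$\int G(x,\delta)\,d\delta\le\ell F(x),\qquad \iint G=E\min\{R,\ell\}, \tag{12}$$
where $R=R(X,Y)$ and $Y$ is uniform on $(0,F(X))$.

Let $V=\xi R\in[0,A]$. Applying (5) conditionally on $(U,J)$, and then (11), gives
$$h(V)\ge h(Z|U,J)-P(J_2=1)\log2\ge h(Z|U)-\gamma\ge1+\log r'.$$
The integral of $\exp(-\min\{t,\ell/2\}/r')$ over $[0,A]$ is at most $r'+Ae^{-\ell/(2r')}=r'(1+r'/A)$. Gibbs' inequality therefore gives
$$h(V)\le\frac{E\min\{V,\ell/2\}}{r'}+\log r'+\frac{r'}A .$$
Combine the two bounds on $h(V)$ and apply Jensen's inequality in $\xi$. The result is
$$\tfrac12\iint G\ge E\min\{V,\ell/2\}\ge r'\Big(1-\frac{r'}A\Big)\ge\big(1-O(\sqrt\theta)\big)\,r. \tag{13}$$

*4) Multiple partners.* A partner of positive weight lies within $A$ of the typical pulse. If source $j$ supplies two partners, they are consecutive pulses at most $2A$ apart. Both then have $J_2=1$ and weight at most $1/2$. Hence $W_j\le1$ always, and
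$$W\le1+\sum_{i<j}W_iW_j.$$
Both sides of this inequality are multilinear in the $W_j$, so it suffices to check it for $W_j\in\{0,1\}$, where it reads $n\le1+\binom n2$.

Condition on the label $k$ of the typical pulse and on its two spacings. The $W_j$ are then independent, and by (12) their means are at most $\lambda_j\ell_{jk}$. Since $\log t\le\sqrt t$,
$$\ell_{jk}\le4\sqrt{Ar'}\le5\,\theta^{-1/4}s_{jk}\,e^{-D_j-D_k}.$$
As $\lambda_js_{jk}\le\theta/2$, these means sum to at most $\eta:=3\theta^{3/4}Q$. Therefore $E\sum_{i<j}W_iW_j\le\eta\,E[W]/2$, and (3) gives
$$P_e\ge E[W1_{\rm error}]-E\sum_{i<j}W_iW_j\ge(1-\eta)\,\tfrac12E[W].$$
By (3) and (13), $E[W]/2\ge(1-O(\sqrt\theta))B$. This proves the theorem when $\eta\le1$. When $\eta>1$ the claim is trivial for $C\ge3$. ∎

## APPENDIX B: PROOF OF THEOREM 3

We prove (a) with $1+O(\varepsilon)$ in place of $1+\varepsilon$, which suffices. Choose $a$ so that $\varphi_i^a\le e^\varepsilon\varphi_i$ and $h(\varphi_i^a)>h(\varphi_i)-\varepsilon$ for $i=2,8$. Set
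$$\beta_k=e^{2\varepsilon-D_k-h(\varphi_8)},\qquad q_k=2a\beta_k,\qquad \kappa=K\max_kq_k,\qquad\rho=a\sigma_{\max}.$$
Thus $q_k$ is the fraction of a period on which $w_k>0$, and $\kappa$ is $Q$ times a constant depending only on $\varepsilon$. Take $\theta_0$ small enough that $\kappa\le1/2$ and $\rho\le\mu_{\min}/10$.

*1) Admissibility.* A nonconstant polynomial $P$ maps absolutely continuous measures to absolutely continuous measures. By the Riemann–Lebesgue lemma,
$$\int\chi(t)\,e^{2\pi i\omega P(t)}dt\to0\qquad(\omega\to\infty) \tag{14}$$
for every integrable $\chi$, in any dimension.

By (14) and Weyl's criterion, if $t$ has density $g_k$, then $\omega\alpha_kt^2\bmod1$ becomes uniform and independent of $t$. The linear equations for $(c_k,c_k')$ therefore converge to a nonsingular system with solution $(1,0)$. The variance of $f_k$ tends to that of $g_k$, which is less than $\sigma_k^2$. Also,
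$$h(f_k)\to h(g_k)+\log\beta_k+h(\varphi_8^a)>\tfrac12\log(2\pi e\sigma_k^2)-D_k.$$
So $f_k$ is admissible for large $\omega$.

*2) The limiting model.* Fix an integer $n\ge1$ and put $L=4n\mu_{\max}$. View the record from a pulse of source $k$ at $t_0=0$. For each source, list a fixed number of consecutive pulses on each side of 0, enough to cover $[-L,L]$. Let $t$ be the vector of listed times other than $t_0$.

For each source index $l$ and each unordered pair $\{u,u'\}$ of listed pulses, define the phase
$$\psi_{l,u,u'}=\omega\alpha_l(t_u-t_{u'})^2\bmod1 .$$
Call it *true* if $u,u'$ are consecutive pulses of source $l$, and *false* otherwise. The density of $t$ is, uniformly,
$$(1+o(1))\,p(t)\prod_{\rm true}w_l(\psi_{l,u,u'}),$$
where $p$ is its density under the spacing laws $g_l$.

The polynomials $(t_u-t_{u'})^2$ are linearly independent. To see this, compare first the coefficients of the products $t_ut_{u'}$ and then those of the squares $t_u^2$. The $\alpha_l$ are rationally independent, so every nonzero integer combination of the phases has the form $\omega P(t)$ with $P$ nonconstant. By (14), under $p$ the phases become independent, uniform, and independent of $t$.

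The functions $w_l$ are bounded and almost everywhere continuous. Reweighting by them shows that $(t,\psi)$ converges in law to the following model:

- The times come from renewal processes with spacing laws $g_l$.
- Given the times, all phases are independent. A true phase has density $w_l$, and a false phase is uniform.

We bound probabilities in this model and return to finite $\omega$ in step 5.

*3) Structure of an error.* An *$l$-link* is a pair of pulses whose time difference lies where $f_l>0$. It is false if its phase is false. Given the times, false links are present independently, each $l$-link with probability at most $q_l$.

Every $l$-link has length within $\rho$ of $\mu_l$, and every true spacing is at least $9\rho$. From a given pulse, in a given direction, an $l$-link therefore has at most one possible endpoint in each source.

An *$l$-detour* is an increasing chain of false $l$-links whose endpoints belong to source $l$ and whose interior pulses do not. It has at least two links, because one link cannot span two true spacings of source $l$.

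Let $\mathcal L_n$ be the event that $[-L,L]$ contains a chain of $n$ false links with a common index. Then $P(\mathcal L_n)=O(n\kappa^n)$, with a constant depending only on $K$ and the means.

Suppose the record contains $[-L,L]$, the event $\mathcal L_n$ fails, and ML assigns the pulse at 0 to $j\ne k$. The ML labeling has positive likelihood and no timeout. Follow each estimated train in both directions until it meets a pulse of its own source. This gives:

- a $j$-detour through 0;
- a $k$-detour passing over 0;
- an $l$-detour passing over $b$, for any interior pulse $b$ of that $k$-detour which belongs to a third source $l$.

Each of these detours has fewer than $n$ links and lies in $[-L,L]$.

The expected numbers of detours with $m\ge2$ links are bounded as follows. In the last two rows, $3m$ bounds the number of possible starting pulses.

| Type of detour | Expected number, at most |
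|---|---|
| $j$-detour through 0 | $(m-1)K^{m-2}q_j^m$ |
| $l$-detour over a given time (any $l$) | $3mK^{m-1}q_l^m$ |
| $k$-detour over 0, all interior pulses from source $j$ | $3mq_k^m$ |

Sum over $m$, using $\kappa\le1/2$. The first row gives $O(q_j^2)$, of which $m\ge3$ contributes $O(\kappa q_j^2)$. The third row gives $O(q_k^2)$, of which $m\ge3$ contributes $O(\kappa q_k^2)$.

Now consider a $k$-detour that uses a third source, together with a detour of that source over the first such pulse. By the second row, applied twice, this has probability
$$O\big(Kq_k^2\cdot K\max_lq_l^2\big)=O(\kappa^2q_k^2).$$
Links with different indices are independent. So outside an event of probability $O(\kappa q_j^2q_k^2)$, with an absolute constant, both detours have two links and the interior pulse $b$ of the $k$-detour belongs to source $j$.

In that case each detour spans exactly two true spacings of its source, since $\rho\le\mu_{\min}/10$. The $k$-detour skips the pulse at 0, and $|b|\le2\rho$. The $j$-detour skips a pulse $b'$ of source $j$ with $|b'|\le2\rho$. Hence $b'=b$.

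ML has therefore exchanged the pulses at 0 and $b$ while keeping their four true neighbors. Undoing the exchange alters only four factors of the likelihood and creates no timeout. Optimality of ML gives
$$F(x+bv)\ge F(x). \tag{15}$$

*4) Probability of a favorable exchange.* Write $s=s_{jk}$, $z=Z/s$ and $z'=z+\delta/s$, with $Z$ as in Appendix A. Let $y_1,\dots,y_4$ be the four true phases and $y_1',\dots,y_4'$ the four new ones. Each is measured from the nearest integer in units of its tooth width. Put
$$\Phi(z,y)=\tfrac12z^2+\sum_{i=1}^4y_i^8 .$$
In the limiting model, the likelihood ratio in (15) is either 0 or $\exp(\Phi(z,y)-\Phi(z',y'))$.

The offset and the new phases have measure $\lambda_js\beta_j^2\beta_k^2\,dz'\,dy'$. Removing the truncation from the four spacings and the four true phases costs a factor of at most $e^{8\varepsilon}$. So the expected number of pulses of source $j$ satisfying (15) is at most
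$$e^{8\varepsilon}\lambda_js\beta_j^2\beta_k^2\;E\,\mathrm{vol}\{(z',y'):\Phi(z',y')\le\Phi(z,y)\}, \tag{16}$$
where $(z,y)$ now has density proportional to $e^{-\Phi}$ on $\mathbb R^5$.

By scaling, $\mathrm{vol}\{\Phi\le u\}=c_0u^{1/2+4/8}=c_0u$ for some $c_0$. Hence $\int e^{-\Phi}=c_0$ and $E\Phi=1$, so the expected volume in (16) is $c_0$. Computing the entropy of $(z,y)$ in two ways gives
$$1+\log c_0=\tfrac12\log(2\pi e)+4h(\varphi_8).$$
Substituting $c_0$, $\beta_j$ and $\beta_k$ shows that (16) equals $e^{16\varepsilon}\lambda_jr_{jk}$.

*5) Proof of (a).* The link and detour events depend on finitely many times and phases, and their boundaries are null in the limiting model. Their probabilities therefore converge as $\omega\to\infty$. The affine factors in (8) change the ratio in (15) by a factor $1+o(1)$. The limiting ratio has no atom at 1, because where it is positive its logarithm is a nonconstant quadratic in $\delta$. So the bound (16) also carries over.

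The pulses within $L$ of the ends of the record do not affect $P_{\rm ML}$. Campbell's formula now gives
$$\limsup_{\omega\to\infty}P_{\rm ML}\le e^{16\varepsilon}B+O(\kappa)\sum_{j\ne k}\frac{\lambda_k}{\Lambda}q_j^2q_k^2+O(n\kappa^n).$$
Since $\lambda_js_{jk}\ge\sigma_{\min}/(2\mu_{\max})$, the middle term is at most $C_\varepsilon Q(\mu_{\max}/\sigma_{\min})B$, where $C_\varepsilon$ depends only on $\varepsilon$. It is at most $\varepsilon B$ if $\theta_0\le\varepsilon/C_\varepsilon$. Choosing $n$ large, and then $\omega$ large, proves (a).

*6) Proof of (b).* Take $\varepsilon<\min_kD_k$. Use rectangular teeth: let $w_k=1/q_k$ on an arc of length $q_k=e^{\varepsilon-D_k}$, and 0 elsewhere. Steps 1 and 2 apply, with tooth entropy $\log q_k$.

Neither mean is an integer multiple of the other. So for small $\rho$, no two pulses of one source form a link of the other. An estimated train then never contains two successive foreign pulses. Away from the ends of the record, every error thus produces two detours of two links each, and (15) holds with no exceptional event.

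The exchange is favorable only if all four new phases fall on teeth and $|z'|\le|z|$. The bound (16) is replaced by
$$e^{4\varepsilon}\lambda_js\,q_1^2q_2^2\,E[2|z|]=e^{8\varepsilon}\,\frac{2\sqrt e}{\pi}\,\lambda_jr_{12}.$$
Since $2\sqrt e/\pi<1.0497$, taking $\varepsilon$ small and $\omega$ large proves (b). ∎

## APPENDIX C: PROOF OF THEOREM 4

For $\zeta=0$, the lower bound is Proposition 1. For the upper bound, apply Theorem 3(a) with $\varepsilon=1$, with $\sigma_1=\sigma_2=\theta_0\mu_{\min}$, and with $e^{-D_k}=\tau/(\sqrt{2\pi e}\,\sigma_k)$. Its hypotheses hold for small $\tau$, and $B=O(\tau^4)$.

Now fix $\zeta\in(0,1)$, and let $\nu=\log(1/\tau)$ be large.

### A. Lower Bound

Let $M=\lceil\sqrt\nu\rceil$. For each source,
$$\sum_{m=1}^M\big[h(f_k^{*(m+1)})-h(f_k^{*m})\big]\le1+\log((M+1)\mu_k)+\nu\le2\nu .$$
So for some $m_k\le M$ the corresponding increment is at most $2\sqrt\nu$.

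Let a genie reveal every label except that of the typical pulse. Let $x_1,x_2$ be the distances from 0 to the previous and next revealed pulses of source 1. Define $x_3,x_4$ likewise for source 2. Up to the common factor $(1-\zeta)/(\mu_1+\mu_2)$, the joint densities of $x$ with labels 1 and 2 are
$$\tilde f_1(x_1)\tilde f_1(x_2)\tilde f_2(x_3+x_4)\qquad\text{and}\qquad\tilde f_1(x_1+x_2)\tilde f_2(x_3)\tilde f_2(x_4).$$
The remaining spacings have the same law under both labels. The genie-aided error is the integral of the smaller joint density.

Let $X_1,\dots,X_4$ be independent, with densities $f_1,f_1^{*m_1},f_2,f_2^{*m_2}$. Define
$$I_1=\log\frac{f_1^{*(m_1+1)}(X_1+X_2)}{f_1(X_1)\,f_1^{*m_1}(X_2)},$$
and define $I_2$ in the same way from $f_2,m_2,X_3,X_4$. Keep only the matching term of (10) in each factor above. The retained coefficient is $(1-\zeta)^3\zeta^{m_1+m_2-1}$ under both labels, so
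$$P_e\ge\frac{(1-\zeta)^4\zeta^{2M}}{\mu_1+\mu_2}\;E\min\{e^{I_1},e^{I_2}\}. \tag{17}$$

By the choice of $m_k$,
$$EI_k=h(f_k)+h(f_k^{*m_k})-h(f_k^{*(m_k+1)})\ge-\nu-2\sqrt\nu .$$
Also,
$$Ee^{I_k}\le\int_0^\infty\!\!\int_0^\infty f_k^{*(m_k+1)}(x+x')\,dx\,dx'=(m_k+1)\mu_k.$$

Put $Y_k=I_k+\nu+2\sqrt\nu+1$ and $p_k=P(Y_k\ge0)$. Then $EY_k\ge1$ and $\log Ee^{Y_k}\le2\nu$. Jensen's inequality on the event $\{Y_k\ge0\}$ gives
$$1\le E[Y_k1_{Y_k\ge0}]\le p_k\log\frac{Ee^{Y_k}}{p_k}\le2\nu p_k+\frac1e .$$
Hence $p_k\ge1/(4\nu)$. Since $I_1$ and $I_2$ are independent, the expectation in (17) is at least $(4\nu)^{-2}\tau e^{-2\sqrt\nu-1}$. This proves the lower bound.

### B. Upper Bound

*1) The densities.* Now let $M=\lfloor\sqrt\nu/6\rfloor$ and $N=8^M$. We first find $a_1,\dots,a_N\in[\mu_1/2,3\mu_1/2]$, with average $\mu_1$, such that
$$\mathrm{dist}\Big(\sum_in_ia_i,\ \mu_2\mathbb Z\Big)>\sqrt\tau \tag{18}$$
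for every nonzero integer vector $(n_i)$ with $\sum_i|n_i|\le8M$.

Take $a_i=\mu_1+\xi_i-\bar\xi$, where the $\xi_i$ are independent and uniform on $[-\mu_1/4,\mu_1/4]$ and $\bar\xi$ is their average. In $\sum_in_ia_i$, the coefficient of $\xi_i$ is $n_i-N^{-1}\sum_ln_l$. Its modulus is at least $1/2$ whenever $n_i\ne0$. So each vector violates (18) with probability $O(\sqrt\tau)$. The number of vectors is at most
$$(2N+1)^{8M}\le e^{0.47\nu}=o(\tau^{-1/2}),$$
so a suitable choice exists.

Source 1 picks a nominal spacing $a_i$ uniformly at random and adds centered uniform jitter of width $\tau/N$. By (18), these $N$ intervals are disjoint. Source 2 is uniform on the interval of width $\tau$ centered at $\mu_2$. Both sources have the required mean and entropy $\log\tau$.

*2) The decision rule.* Let $\mathcal A$ be the set of sums of between 1 and $M$ possible spacings of source 1, and let $n=\lceil\nu^2\rceil$. Apply two tests to the pulse at 0:

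- Test 1 passes if there are detected pulses $u<0<u'$ with $-u\in\mathcal A$ and $u'\in\mathcal A$.
- Test 2 passes if, for some $1\le i<n$, there are detected pulses within $n\tau$ of both $i\mu_2$ and $(i+1)\mu_2$.

Choose label 2 if Test 2 passes and Test 1 fails. Otherwise choose label 1.

*3) A pulse from source 1.* Test 1 can fail only if the $M$ preceding or the $M$ following pulses of source 1 are all missed. This event has probability at most $2\zeta^M$.

The two pulses in Test 2 cannot both belong to source 1. If they did, a sum of $O(1)$ nominal spacings would lie within $O(n\tau)$ of $\mu_2$, contrary to (18). So Test 2 requires a pulse of source 2 in a fixed set of measure at most $2n^2\tau$.

These two necessary events are independent. The error probability is therefore $O(\nu^4\tau\zeta^M)$.

*4) A pulse from source 2.* Test 2 fails with probability at most $(1-(1-\zeta)^2)^{\lfloor n/2\rfloor}=o(\tau^2)$.

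Suppose Test 1 passes. A pulse of source 2 at distance $O(M)$ from 0 lies within $O(M\tau)$ of $\mu_2\mathbb Z$. By (18), both $u$ and $u'$ must therefore belong to source 1.

Counting missed pulses, $u$ and $u'$ are separated by at most $6M$ true spacings. Their difference is also a sum of at most $2M$ possible spacings, obtained from the representations of $-u$ and $u'$. By (18), the two multisets of nominal spacings coincide.

It follows that $-u$ lies within $M\tau/(2N)$ of a subset sum of the $2M$ nominal spacings that follow $u$. There are at most $4^M$ such sums. By Campbell's formula, Test 1 passes with probability at most
$$\lambda_14^M\frac{M\tau}N=\lambda_1M\tau\,2^{-M}.$$

Combining the two cases gives
$$P_e=O\big(\nu^4\tau(\zeta^M+2^{-M})\big)\le\tau e^{-c\sqrt\nu}$$
for some $c>0$ and all large $\nu$. ∎
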